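\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Errors Add: The Deterministic Complexity of Proximal Splitting with Many Unequal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A splitting method for $g+f_1+\dots+f_n$ must decide how often, and in which order, to call each term. We determine, up to absolute constants, the best objective error that a deterministic method can guarantee in high dimension with $N_j$ proximal or subgradient calls to $f_j$. The function $g$ is convex and known, and the order of the calls may depend on the answers received. If each $f_j$ is convex, its subgradients have a concave modulus of continuity $\omega_j$, and a minimizer lies within distance $R$, the worst-case error is of order $\sum_j\int_0^{R/N_j}\omega_j$. The errors of the individual terms therefore add, and a fixed order is as good as any adaptive one up to a constant factor. For $L_j$-smooth terms, accuracy $\eps$ takes on the order of $n+(\sum_jL_j^{1/3})^{3/2}R/\sqrt{\eps}$ calls. We also obtain matching linear rates for smooth, strongly convex problems that are sufficiently ill-conditioned. The lower bounds rest on one inequality, proved with a maximal function, that holds for every order of calls.
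\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{align}\label{eq:prob}
\mathrm{minimize}_{y\in\R^d}\ \Big\{F(y)=g(y)+\sum_{j=1}^nf_j(y)\Big\},
\end{align}
where $g$ is a known convex, closed, and proper (c.c.p.) function. The convex terms $f_j$ can be examined only one at a time, through their proximal operators or subgradients. For $n=1$ the classical method is Douglas-Rachford splitting (DRS) \cite{lions}, whose parameters are a step size and a relaxation. For $n\ge2$ there is a further parameter to select, namely how often and in which order each term is called. Our aim is to find the best accuracy that any deterministic method can guarantee, together with call frequencies that attain it.

Seidman, Fazlyab, Preciado, and Pappas \cite{seidman} select the parameters of DRS by treating it as a feedback system in the manner of \cite{lessard}. One Lyapunov argument covers their non-smooth, smooth, and strongly convex cases, and they propose acceleration and the splitting of three or more operators as next steps. Semidefinite programs have since been used to design splittings with many operators \cite{bassett,miller}, and exactly optimal gradient methods are known for one smooth term plus $g$ \cite{jang,upadhyaya}. These works do not optimize over unequal call frequencies. Neither does \cite{grimmer}, where terms of different smoothness are accessed through their sum.

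Unequal frequencies are the subject of gradient sliding \cite{lan}. For two smooth terms, accuracy $\eps$ can be reached with $O(R\sqrt{L_j/\eps})$ gradients of each, as if the other term were absent \cite{lanouyang}. Randomized methods have a similar property for any number of terms: an $m$-strongly convex sum can be minimized with $O((n+\sum_j\sqrt{L_j/m})\log(1/\eps))$ gradients \cite{wang}. For deterministic methods with an adaptive order, the closest result is due to Woodworth and Srebro \cite{woodworth}, who give tight bounds when all terms have the same constant. Their bounds can be applied to a subset of unequal terms, but Section~\ref{sec:examples} shows that this can underestimate the error by a factor of order $n$. To our knowledge, the deterministic complexity for unequal terms was not known.

\emph{Our Contribution:} Let the subgradients of $f_j$ have a concave modulus of continuity $\omega_j$, and let $F$ have a minimizer of norm at most $R$. Define
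\begin{align}\label{eq:E}
E(N)=\sum_{j=1}^n\Omega_j\Big(\frac{R}{N_j}\Big),\qquad\Omega_j(h)=\int_0^h\omega_j(r)\,dr.
\end{align}
We prove that in high dimension the best worst-case objective error of a deterministic method with $N_j\ge1$ calls to $f_j$ lies between $E(N)/1200$ and $11E(N)$. This holds for every $n$, all moduli, and all budgets. The lower bound allows the order to be adaptive, while the upper bound uses a fixed order.

Optimizing \eqref{eq:E} gives the call frequencies. When all calls cost the same, $L_j$-smooth terms should be called in proportion to $L_j^{1/3}$, and $L_j$-Lipschitz terms in proportion to $L_j^{1/2}$. It also follows that deterministic sliding with $n$ smooth terms must lose a factor of order $\sqrt n$, however well separated the constants are. For smooth, strongly convex problems we prove upper and lower linear rates whose exponents match, up to a constant, in the ill-conditioned regime.

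The lower bound is the main new result. Placing a hard instance for each smooth term in its own subspace would divide $R^2$ among the terms and recover only the largest summand of \eqref{eq:E}. We instead let all terms act on the same coordinates, arranged according to the run of the method, and prove an inequality that no order can escape (Lemma~\ref{lem:key}). The resisting oracle and the chain of hidden directions are standard \cite{nemirovsky,woodworth}. The method that attains the bound is assembled from known ideas, credited in Section~\ref{sec:upper}.

\section{Preliminaries}

Norms are Euclidean, $\partial f$ is the subdifferential, and $\mathrm{1}_D$ is zero on $D$ and $+\infty$ elsewhere. For $\alpha>0$, $\prox_{\alpha f}(q)$ is the minimizer of $f(y)+\|y-q\|^2/(2\alpha)$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

\begin{definition}[Function Class]\normalfont
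A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is not identically zero. The class $\mathcal F(\omega)$ consists of the convex $f:\R^d\to\R$ with $\|u-w\|\le\omega(\|z-y\|)$ whenever $u\in\partial f(z)$ and $w\in\partial f(y)$.
\end{definition}

The modulus $\omega(r)=Lr$ gives the $L$-smooth functions. The constant modulus $L$ gives a class that contains all convex $(L/2)$-Lipschitz functions. A modulus is subadditive and satisfies $\omega(r/s)\ge\omega(r)/s$ for $s\ge1$. Its integral $\Omega$ therefore satisfies
\begin{align}\label{eq:Omega}
h\,\omega(h)\le2\Omega(h),\qquad\Omega(h/s)\ge\Omega(h)/s^2\quad(s\ge1).
\end{align}

Fix $h>0$ and put $\ell=\omega(h)/h$. Then $\omega(r)\le\ell\max\{h,r\}$, so $\Omega(r)\le\ell(r^2+h^2)/2$. Integrating along a segment gives, for $f\in\mathcal F(\omega)$ and $u\in\partial f(z)$,
\begin{align*}
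f(y')\le f(z)+\ip{u}{y'-z}+\tfrac{\ell}{2}\|y'-z\|^2+\tfrac{\ell}{2}h^2.
\end{align*}
Let $w\in\partial f(y)$, take $y'=z+(w-u)/\ell$, and bound $f(y')$ from below by $f(y)+\ip{w}{y'-y}$. This yields
\begin{align}\label{eq:coco}
f(y)\le f(z)-\ip{w}{z-y}-\tfrac{1}{2\ell}\|w-u\|^2+\tfrac{\ell}{2}h^2.
\end{align}
If $\omega(r)=Lr$, then $\ell=L$ for every $h$ and the last term can be dropped.

\begin{definition}[Methods]\normalfont
A \emph{call} to $f_j$ with query $q\in\R^d$ and step $\alpha\ge0$ returns $z$, $f_j(z)$, and $u\in\partial f_j(z)$ with $z+\alpha u=q$. Thus $z=\prox_{\alpha f_j}(q)$ if $\alpha>0$. If $\alpha=0$, then $z=q$ and $u$ is the subgradient of least norm. A \emph{deterministic method} knows $g$, $d$, and the parameters of the problem class. It chooses each index, query, and step, the time to stop, and its output $\hat y$ as arbitrary functions of the previous answers.
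\end{definition}

Limits on the calls are understood to hold for every sequence of answers, and we require every term to be called at least once. Computations with $g$ are free, although our method needs only one proximal step of $g$ per call.

As in \cite{seidman}, we distinguish three cases:
\begin{itemize}
\item \emph{Case 1:} $f_j\in\mathcal F(\omega_j)$ with arbitrary moduli, so that terms may be non-smooth, and $g$ is c.c.p.
\item \emph{Case 2:} as in Case 1, with $\omega_j(r)=L_jr$.
\item \emph{Case 3:} as in Case 2, with $g$ $m$-strongly convex, $m>0$.
\end{itemize}
In Cases 1 and 2, $F$ has a minimizer $y_\star$ with $\|y_\star\|\le R$, and the error is $F(\hat y)-F(y_\star)$. In Case 3 the error is $\|\hat y-y_\star\|/\|y_\star\|$, and the role of $E$ is played by
\begin{align}\label{eq:S}
S(N)=\sum_{j=1}^n\frac{L_j}{N_j^2}.
\end{align}

\section{Analysis of Multirate Splitting via Dissipation Inequalities}\label{sec:upper}

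\subsection{Each Term as a Dynamical System}

We attach to each term a sampled system with input $y(\tau)$ and output $p(\tau)$, where $\tau\in[0,1]$ is a clock shared by all terms. Each system is a form of the accelerated primal-dual iteration \cite{chambolle,lanzhou}. Non-smooth terms are handled by the inexact quadratic bound \eqref{eq:coco}, as in \cite{devolder}. Coupling different time scales through averaged iterates and added proximal terms is an idea from sliding \cite{lan,lanouyang,zhang}.

Fix a term, drop its index, and let $K\ge1$ be its budget. Set
\begin{gather*}
h=\frac RK,\qquad\ell=\frac{\omega(h)}{h},\qquad\gamma=\frac{9\ell}{K^2},\\
\tau_k=\frac{k^2}{K^2},\qquad a_k=\tau_k-\tau_{k-1},\qquad\alpha_k=\frac{\tau_{k-1}}{\ell a_k}.
\end{gather*}
Start from $x_0=0$ and $u_0\in\partial f(0)$. For $k=1,\dots,K$, the output on $[\tau_{k-1},\tau_k)$ is
\begin{align}\label{eq:output}
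p(\tau)=u_{k-1}+\frac{\gamma}{a_k}\big(y(\tau)-x_{k-1}\big),
\end{align}
and at time $\tau_k$ the state is updated by
\begin{subequations}\label{eq:update}
\begin{align}
y_k&=\frac{1}{a_k}\int_{\tau_{k-1}}^{\tau_k}y(\tau)\,d\tau,\\
z_k+\alpha_ku_k&=y_k+\alpha_ku_{k-1},\quad u_k\in\partial f(z_k),\label{eq:call}\\
x_k&=y_k-\frac{a_k}{\gamma}(u_k-u_{k-1}).\label{eq:x}
\end{align}
\end{subequations}
Step \eqref{eq:call} is one call. The update at $k=K$ is used only in the analysis, so the system makes $K$ calls including the one for $u_0$. If $\omega(r)=Lr$, we may replace \eqref{eq:call} by the gradient call
\begin{align}\label{eq:grad}
u_k=\nabla f(\bar y_k),\qquad\bar y_k=\frac{1}{\tau_k}\int_0^{\tau_k}y(\tau)\,d\tau.
\end{align}

The $n$ systems are connected by the feedback law
\begin{align}\label{eq:feedback}
0\in\partial g(y(\tau))+\sum_{j=1}^np_j(\tau),
\end{align}
and the method returns $\hat y=\int_0^1y(\tau)\,d\tau$. Between consecutive updates, $\sum_jp_j=W(y-q)$ for a constant $W>0$ and a constant vector $q$. There \eqref{eq:feedback} reads $y(\tau)=\prox_{g/W}(q)$. Hence $y(\tau)$ is piecewise constant with at most $\sum_jN_j$ pieces, and the order of the calls is fixed in advance.

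\subsection{Convergence Certificates}

The next lemma bounds the contribution of one term in a way that does not involve the others.

\begin{lemma}\label{lem:diss}
Let $f\in\mathcal F(\omega)$, let $y(\tau)$ be any piecewise constant input with mean $\hat y$, and let $\|x\|\le R$. Then the system \eqref{eq:output}--\eqref{eq:update} satisfies
\begin{align*}
f(\hat y)-f(x)\le\int_0^1\ip{p(\tau)}{y(\tau)-x}\,d\tau+11\,\Omega(R/K).
\end{align*}
The same holds with \eqref{eq:grad} in place of \eqref{eq:call} if $\omega(r)=Lr$.
\end{lemma}

\begin{IEEEproof}
Write $\delta_k=u_k-u_{k-1}$. We first show that
\begin{align}\label{eq:dual}
f(\hat y)-f(x)\le\frac{\ell h^2}{2}+\sum_{k=1}^K\Big[a_k\ip{u_k}{y_k-x}-\frac{\tau_{k-1}}{2\ell}\|\delta_k\|^2\Big].
\end{align}
Take $w\in\partial f(\hat y)$. Combine \eqref{eq:coco} at $(\hat y,z_k)$ with $f(z_k)\le f(x)+\ip{u_k}{z_k-x}$ and $y_k-z_k=\alpha_k\delta_k$ to get
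\begin{align*}
f(\hat y)-f(x)\le{}&\ip{u_k}{y_k-x}-\ip{w}{y_k-\hat y}+\tfrac{\ell}{2}h^2\\
&+\alpha_k\ip{w-u_k}{\delta_k}-\tfrac{1}{2\ell}\|w-u_k\|^2.
\end{align*}
After multiplication by $a_k$, the second line equals
\begin{align*}
\frac{\tau_{k-1}}{2\ell}\|w-u_{k-1}\|^2-\frac{\tau_k}{2\ell}\|w-u_k\|^2-\frac{\tau_{k-1}}{2\ell}\|\delta_k\|^2.
\end{align*}
Summing over $k$ proves \eqref{eq:dual}, because $\tau_0=0$, $\sum_ka_k=1$, and $\sum_ka_ky_k=\hat y$. For the gradient call, use \eqref{eq:coco} at $(\bar y_k,\bar y_{k-1})$ with weight $\tau_{k-1}$, and convexity at $(\bar y_k,x)$ with weight $a_k$. This gives
\begin{multline*}
\tau_kf(\bar y_k)-\tau_{k-1}f(\bar y_{k-1})-a_kf(x)\\
\le a_k\ip{u_k}{y_k-x}-\frac{\tau_{k-1}}{2\ell}\|\delta_k\|^2,
\end{multline*}
where $\bar y_0=0$, and summing again proves \eqref{eq:dual}.

Next let $V_k=\frac{\gamma}{2}\|x_k-x\|^2$. On $[\tau_{k-1},\tau_k)$ the product $\ip{p}{y-x}$ is a convex function of $y$. By Jensen's inequality and \eqref{eq:x},
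\begin{align*}
\int_{\tau_{k-1}}^{\tau_k}\ip{p}{y-x}\,d\tau&\ge\ip{a_ku_k+\gamma(x_k-x_{k-1})}{y_k-x}\\
&=a_k\ip{u_k}{y_k-x}+V_k-V_{k-1}\\
&\quad+\frac{\gamma}{2}\|y_k-x_{k-1}\|^2-\frac{a_k^2}{2\gamma}\|\delta_k\|^2.
\end{align*}
We insert this into \eqref{eq:dual}. For $k\ge2$ we have $2k-1\le3(k-1)$, hence $a_k^2/\gamma\le\tau_{k-1}/\ell$, and the terms in $\|\delta_k\|^2$ can be discarded. For $k=1$ we have $u_1\in\partial f(y_1)$, so $\|\delta_1\|^2\le\ell^2(\|y_1\|^2+h^2)$ and
\begin{align*}
\frac{a_1^2}{2\gamma}\|\delta_1\|^2\le\frac{\ell(\|y_1\|^2+h^2)}{18K^2}\le\frac{\gamma}{2}\|y_1-x_0\|^2+\frac{\ell h^2}{18}.
\end{align*}
Finally, $V_0\le\frac92\ell h^2$. The constant terms total at most $(\frac12+\frac1{18}+\frac92)\ell h^2$, which is at most $11\Omega(h)$ by \eqref{eq:Omega}.
\end{IEEEproof}

\subsubsection{Cases 1 and 2: Non-strongly convex problems}

\begin{theorem}\label{thm:upper}
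In Case 1, for any integers $N_j\ge1$, the method \eqref{eq:output}--\eqref{eq:feedback} makes $N_j$ calls to $f_j$ and satisfies
\begin{align*}
F(\hat y)-F(y_\star)\le11E(N).
\end{align*}
In Case 2 it can be run with gradient calls only, and without knowledge of $R$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:feedback}, $\ip{\sum_jp_j(\tau)}{y(\tau)-y_\star}\le g(y_\star)-g(y(\tau))$. The integral of the right side is at most $g(y_\star)-g(\hat y)$. Now add the $n$ inequalities of Lemma~\ref{lem:diss} with $x=y_\star$. The method depends on $R$ only through $\ell$, which in Case 2 equals $L_j$.
\end{IEEEproof}

\subsubsection{Case 3: Strongly convex and smooth problems}

\begin{theorem}\label{thm:upper3}
In Case 3, for any integers $N_j\ge1$, the restarted method makes at most $N_j$ gradient calls to $f_j$ and satisfies $\|\hat y-y_\star\|\le2^{-k}\|y_\star\|$, where
\begin{align*}
k=\min\Big\{\min_jN_j,\ \Big\lfloor\tfrac{1}{14}\sqrt{m/S(N)}\Big\rfloor\Big\}.
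\end{align*}
\end{theorem}

\begin{IEEEproof}
Consider a run with budgets $N'$, started at distance $R$ from $y_\star$. By Theorem~\ref{thm:upper} and strong convexity, it ends at squared distance at most $11S(N')R^2/m$. It therefore halves the distance whenever $S(N')\le m/44$. If $k=0$, return $0$. Otherwise make $k$ consecutive runs with $N_j'=\lfloor N_j/k\rfloor\ge N_j/(2k)$. Then $S(N')\le4k^2S(N)\le m/49$.
\end{IEEEproof}

\section{Lower Bounds for Adaptive Orders}\label{sec:lower}

It is convenient to charge a price $c_j>0$ for each call to $f_j$ and to limit the total price to $T$. The method may then decide adaptively how many calls each term receives. Budgets will be recovered by a suitable choice of prices.

\subsection{The Instance Associated with an Order}

Let $j_1,\dots,j_M$ be a sequence that contains every index and satisfies $\sum_tc_{j_t}\le T$. Starting at $0$, lay out consecutive intervals, called \emph{cells}, with cell $t$ of length $c_{j_t}/T$. The rest of $[0,2]$ is cell $M+1$, the \emph{final cell}, and has length at least $1$. For $t\le M$, the midpoint of cell $t$ is a \emph{cut} of term $j_t$. The cuts of term $j$ divide $[0,2]$ into the \emph{blocks} of $j$.

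Let $H\subset L^2[0,2]$ be the space of functions that are constant on each half of each cell, and let $H_0\subset H$ consist of those that are constant on each cell. Let $A_j\subset H$ be the affine space of functions that are constant on each block of $j$ and equal to $1$ on its first block. The projection $P_j$ onto $A_j$ replaces a function by $1$ on the first block and by its mean on every other block.

For even $d$, write $\R^d=\R^{d/2}\times\R^{d/2}$ and let $D=\{(y',y')\}$ be the diagonal. Given orthonormal $e_1,\dots,e_{M+1}\in\R^{d/2}$, let $U:H\to\R^d$ be the isometry that sends the normalized characteristic functions of the left and right halves of cell $t$ to $(e_t,0)$ and $(0,e_t)$. Then $U$ maps $H_0$ into $D$, and its adjoint $U^\top$ maps $D$ into $H_0$. Note that $D$ depends on neither the order nor the $e_t$.

Fix $\beta>0$ and convex, nondecreasing, differentiable functions $\psi_j$ on $[0,\infty)$ with $\psi_j(0)=0$. With $\phi=U^\top y/\beta$, define
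\begin{align}\label{eq:hard}
f_j(y)=\psi_j(\|v_j(y)\|),\qquad v_j(y)=\beta U(\phi-P_j\phi).
\end{align}
Here $v_j(y)$ is the difference between $y$ and its projection onto the affine space $\{y:U^\top y\in\beta A_j\}$. In words, $f_j$ penalizes any variation of $\phi$ between consecutive calls to $f_j$.

\begin{lemma}\label{lem:resist}
Fix $g$, $\beta$, and the $\psi_j$. Consider a deterministic method that makes at most $\bar M$ calls, of total price at most $T$, in an even dimension $d\ge6\bar M+6$. There are $j_1,\dots,j_M$ and $e_1,\dots,e_{M+1}$ such that, on the instance \eqref{eq:hard}, the method calls the terms in exactly this order and $U^\top\hat y$ vanishes on the final cell.
\end{lemma}

\begin{IEEEproof}
The answer to a call to $f_j$ at $q$ is determined by $q$, the step, and $v_j(q)$. Indeed, the proximal point lies on the segment from $q$ to $q-v_j(q)$, at a position that depends only on the step and on $\|v_j(q)\|$. The subgradient of least norm is $\psi_j'(\|v_j\|)v_j/\|v_j\|$, or zero if $v_j=0$.

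We build the instance while the method runs. When it names its $t$-th index $j_t$ and query $q_t$, append cell $t$. Choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to both components of each of $q_1,\dots,q_t$. All later vectors will be chosen by the same rule, so $U^\top q_t$ will vanish on cell $t$ and on all later cells. Term $j_t$ has a cut in cell $t$. Its blocks to the right of that cut do not include its first block, so they contribute nothing to $v_{j_t}(q_t)$. Hence $v_{j_t}(q_t)$ depends only on $j_1,\dots,j_t$ and $e_1,\dots,e_t$, and the answer given now is correct for every continuation.

When the method stops, choose $e_{M+1}$ by the same rule, treating $\hat y$ as one more query. Each choice imposes at most $3\bar M+2<d/2$ linear conditions.
\end{IEEEproof}

\subsection{An Inequality for Every Order}

Suppose that $\phi$ decreases at a constant speed from $1$ to $0$ and that the $N_j$ calls to term $j$ are evenly spaced. Then $r_j=\dist(\phi,A_j)$ is of order $1/N_j$, and $\sum_jc_j/r_j$ is of order $T$. The next lemma shows that no other order or profile does substantially better. The difficulty is that calls can be clustered on many scales at once, with $\phi$ dropping steeply inside the clusters.

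\begin{lemma}\label{lem:key}
Let $\phi\in H$ vanish on the final cell, and let $r_j=\dist(\phi,A_j)$.
\begin{enumerate}
\item[(i)] If $\phi\in H_0$, then $\sum_jc_j/r_j\le8\sqrt3\,T$.
\item[(ii)] In general, there is an index $j_0$ such that $\sum_{j\ne j_0}c_j/r_j\le16\sqrt6\,T$.
\end{enumerate}
The $r_j$ that appear in these sums are positive.
\end{lemma}

\begin{IEEEproof}
Rescale the prices so that $T=1$.

\emph{Step 1: fixing the last block.} Let $B_j$ consist of the functions in $A_j$ that vanish on the last block $Q$ of $j$. The final cell makes up at least half of $Q$. By the Cauchy-Schwarz inequality, the mean $\bar\phi$ of $\phi$ on $Q$ therefore satisfies $|Q|\bar\phi^2\le\frac12\int_Q\phi^2$. Hence $\int_Q\phi^2\le2\int_Q(\phi-\bar\phi)^2$, and $\dist(\phi,B_j)^2\le2r_j^2$.

\emph{Step 2: passing to a monotone profile.} Let $\mathcal K$ be the closed convex set of nonincreasing functions in $H$ with values in $[0,1]$, and let $\zeta$ be the projection of $\phi$ onto $\mathcal K$. Let $B\subset H$ be any affine space whose projection $P$ maps $\mathcal K$ into itself, and put $w=\zeta-P\zeta$. Since $P\zeta\in\mathcal K$, we have $\ip{\phi-\zeta}{w}\ge0$. Since $w$ is orthogonal to $P\phi-P\zeta$,
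\begin{align*}
\|w\|^2\le\ip{\phi-P\zeta}{w}=\ip{\phi-P\phi}{w}.
\end{align*}
Thus $\dist(\zeta,B)\le\dist(\phi,B)$. This applies to each $B_j$ and to $H_0$. Consequently
\begin{align}\label{eq:mono}
\dist(\zeta,B_j)^2\le2r_j^2,
\end{align}
and $\zeta\in H_0$ if $\phi\in H_0$.

Let $J_j$ be the sum of the downward jumps of $\zeta$ at the cuts of $j$. Then $\sum_jJ_j\le1$, and every $J_j$ is zero in case (i).

\emph{Step 3: maximal slopes.} Extend $\zeta$ by $1$ to the left of $0$ and by $0$ to the right of $2$. For $x$ in the interior of a half-cell, define the finite numbers
\begin{align*}
\sigma^-(x)=\sup_{s<x}\frac{\zeta(s)-\zeta(x)}{x-s},\quad\sigma^+(x)=\sup_{s>x}\frac{\zeta(x)-\zeta(s)}{s-x}.
\end{align*}
We use the rising sun inequality of F.~Riesz,
\begin{align}\label{eq:sun}
\big|\{x\in[0,2]:\sigma^\pm(x)>\lambda\}\big|\le1/\lambda\qquad(\lambda>0).
\end{align}
To verify it for $\sigma^-$, let $\Phi(x)=\sup_{s\le x}(\zeta(s)+\lambda s)$. This function is continuous and piecewise linear with slopes $0$ and $\lambda$, and its slope is $0$ wherever $\sigma^->\lambda$. Also $\Phi(0)=1$ and $\Phi(2)\ge2\lambda$. If $\mu$ is the measure in \eqref{eq:sun}, it follows that $2\lambda-1\le\lambda(2-\mu)$, as claimed. The statement for $\sigma^+$ follows by reflection.

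Let $\mathcal I_j$ be the set of halves of the cells that belong to calls to $f_j$. Each has length $c_j/2$. For $I\in\mathcal I_j$, put $\sigma_I=\inf_I\sigma^-$ if $I$ is a left half and $\sigma_I=\inf_I\sigma^+$ if it is a right half. The left halves of all $M$ calls have total length at most $1/2$. By \eqref{eq:sun}, the integral of $\sqrt{\sigma^-}$ over them is at most
\begin{align*}
\int_0^\infty\min\{\tfrac12,s^{-2}\}\,ds=\sqrt2.
\end{align*}
The same holds for $\sigma^+$ on the right halves. Therefore
\begin{align}\label{eq:total}
\sum_{j=1}^nc_j\sum_{I\in\mathcal I_j}\sqrt{\sigma_I}\le4\sqrt2.
\end{align}

\emph{Step 4: one term.} Fix $j$, and let $\theta$ be the projection of $\zeta$ onto $B_j$. For $I\in\mathcal I_j$, let $\zeta_I$ and $\theta_I$ be the values on $I$. Put $\eta_I=\theta_I-\zeta_I$ for a left half and $\eta_I=\zeta_I-\theta_I$ for a right half. A left half ends a block and a right half begins one, so $\eta_I\ge0$ by monotonicity. The function $\theta$ falls from $1$ to $0$ through its jumps at the cuts of $j$. Hence
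\begin{align}\label{eq:eta}
\sum_{I\in\mathcal I_j}\eta_I=1-J_j.
\end{align}

Let $I$ be a left half with $\eta_I>0$ and right endpoint $b$. By the definition of $\sigma_I$,
\begin{align*}
\theta_I-\zeta(s)\ge\eta_I-\sigma_I(b-s)\qquad\text{for }s<b.
\end{align*}
To the left of the block that contains $I$ we have $\zeta\ge\theta_I$. It follows that $\sigma_I>0$ and that the interval $(b-\eta_I/\sigma_I,b)$ lies inside this block. The integral of $(\theta-\zeta)_+^2$ over the block is therefore at least $\eta_I^3/(3\sigma_I)$. Symmetrically, a right half gives the same bound for the integral of $(\zeta-\theta)_+^2$ over its block. No integral is used twice, so by \eqref{eq:mono},
\begin{align*}
\sum_{I\in\mathcal I_j,\ \eta_I>0}\frac{\eta_I^3}{\sigma_I}\le3\,\dist(\zeta,B_j)^2\le6r_j^2.
\end{align*}
H\"older's inequality gives $\sum\eta_I\le(\sum\eta_I^3/\sigma_I)^{1/3}(\sum\sqrt{\sigma_I})^{2/3}$. With \eqref{eq:eta}, we obtain
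\begin{align}\label{eq:one}
(1-J_j)^{3/2}\le\sqrt6\,r_j\sum_{I\in\mathcal I_j}\sqrt{\sigma_I}.
\end{align}

\emph{Step 5: all terms.} In case (i) the left side of \eqref{eq:one} equals $1$, so $r_j>0$. Multiply by $c_j/r_j$, sum over $j$, and use \eqref{eq:total} to get the bound $\sqrt6\cdot4\sqrt2=8\sqrt3$. In case (ii), let $j_0$ maximize $J_j$. Then $J_j\le1/2$ for $j\ne j_0$, and the same argument applies with an extra factor $2^{3/2}$.
\end{IEEEproof}

\subsection{The Lower Bounds}

\subsubsection{Cases 1 and 2: Non-strongly convex problems}

\begin{theorem}\label{thm:lower}
Fix moduli $\omega_j$ and $R>0$. Consider a deterministic method that makes at most $\bar M$ calls in an even dimension $d\ge6\bar M+6$. In each of the following situations there are $f_j\in\mathcal F(\omega_j)$ such that $F$ has a minimizer $y_\star$ of norm $R$ and the stated bound holds.
\begin{enumerate}
\item[(i)] Let $g=\mathrm{1}_D$, and let the total price be at most $T$. Then there are real $\tilde N_j>0$ with $\sum_jc_j\tilde N_j\le T$ and
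\begin{align*}
F(\hat y)-F(y_\star)\ge E(\tilde N)/1200.
\end{align*}
\item[(ii)] Let $g=0$ and $n\ge2$. Then (i) holds with $10^4$ in place of $1200$, after one index is deleted from both the price constraint and the sum $E$.
\item[(iii)] Let $g=\mathrm{1}_D$, and let $f_j$ be called at most $N_j$ times. Then
\begin{align*}
F(\hat y)-F(y_\star)\ge E(N)/1200.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Use Lemma~\ref{lem:resist} with $\beta=R/\sqrt2$ and $\psi_j=\Omega_j/3$.

We first check that $f_j\in\mathcal F(\omega_j)$. The linear part of $v_j$ is an orthogonal projection, so it suffices to show that the subgradients of $\Omega(\|\cdot\|)$ have modulus $3\omega$. Let $\|v\|=a\ge\|w\|=b>0$ and $\|v-w\|=r$. The gradients at $v$ and $w$ differ by at most
\begin{align*}
\omega(a)-\omega(b)+\omega(b)\,\|v/a-w/b\|.
\end{align*}
By subadditivity, $\omega(a)-\omega(b)\le\omega(r)$. Projection onto the ball of radius $b$ gives $\|v/a-w/b\|\le\min\{2,r/b\}$, and $\omega(b)\min\{2,r/b\}\le2\omega(r)$. If instead $w=0$, two subgradients differ by at most $\omega(a)+\omega(0)\le2\omega(r)$.

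Let $y_\star$ be the image under $U$ of the constant function $\beta$. It lies in $D$, has norm $R$, and satisfies $F(y_\star)=0=\min F$.

For (i) we may assume $\hat y\in D$, since otherwise the error is infinite. Then $\phi=U^\top\hat y/\beta$ satisfies the hypotheses of Lemma~\ref{lem:key}(i). Put $C=8\sqrt3$ and $\tilde N_j=1/(Cr_j)$, so that $\sum_jc_j\tilde N_j\le T$. By \eqref{eq:Omega},
\begin{align*}
f_j(\hat y)=\frac13\Omega_j\Big(\frac{R}{\sqrt2\,C\tilde N_j}\Big)\ge\frac{\Omega_j(R/\tilde N_j)}{6C^2},
\end{align*}
and $6C^2=1152$. For (ii), use Lemma~\ref{lem:key}(ii) with $C=16\sqrt6$, so that $6C^2=9216$, and note that $f_{j_0}\ge0$.

For (iii), observe that $E$ is convex and differentiable on the positive orthant. Choose the prices $c_j=-\partial E(N)/\partial N_j>0$ and $T=\sum_jc_jN_j$. The vector $\tilde N$ from (i) then satisfies
\begin{align*}
E(\tilde N)\ge E(N)-\sum_jc_j(\tilde N_j-N_j)\ge E(N).
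\end{align*}
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(iii) together give the two-sided bound announced after \eqref{eq:E}. In Case 2 the hard terms are quadratic. For a constant modulus $L_j$ they are $(L_j/3)$-Lipschitz, so the bound also describes the Lipschitz class up to constants.

\subsubsection{Case 3: Strongly convex and smooth problems}

The same lemma gives the linear rate when it is applied to the logarithm of the minimizer.

\begin{theorem}\label{thm:lower3}
Fix $m>0$ and $L_j>0$, and consider a method and a dimension as in Theorem~\ref{thm:lower}. In each of the following situations there are convex, $L_j$-smooth quadratics $f_j$ such that $y_\star\ne0$ and the stated bound holds.
\begin{enumerate}
\item[(i)] Let $g=\frac m2\|\cdot\|^2+\mathrm{1}_D$, and let the total price be at most $T$. Then there are real $\tilde N_j>0$ with $\sum_jc_j\tilde N_j\le T$ and
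\begin{align}\label{eq:lower3}
\frac{\|\hat y-y_\star\|}{\|y_\star\|}\ge\frac{1}{\sqrt2}\exp\Big(-20\sqrt{m/S(\tilde N)}\Big).
\end{align}
\item[(ii)] Let $g=\frac m2\|\cdot\|^2$ and $n\ge2$. Then (i) holds with $56$ in place of $20$, after one index is deleted from both the price constraint and the sum $S$.
\item[(iii)] Let $g$ be as in (i), and let $f_j$ be called at most $N_j$ times. Then \eqref{eq:lower3} holds with $\tilde N=N$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Use Lemma~\ref{lem:resist} with $\beta=1$ and $\psi_j(r)=L_jr^2/2$. Let $\Pi$ be the projection of $H$ onto $H_0$ in (i), and the identity in (ii). Replacing $y$ by $UU^\top y$ preserves $D$ and every $f_j$, and does not increase the norm. Hence $y_\star=U\chi$ with $\chi=\Pi\chi$, and the optimality condition is
\begin{align}\label{eq:opt}
\Big(m+\sum_jL_j\Big)\chi=\sum_jL_j\,\Pi P_j\chi.
\end{align}

Equation \eqref{eq:opt} expresses $\chi$ as the fixed point of a contraction that preserves the functions with values in $[0,1]$. Thus $0\le\chi\le1$, and \eqref{eq:opt} then gives $\chi<1$. On the leftmost half-cell $P_j\chi=1$, so $\chi>0$ there. Two adjacent half-cells lie in a common block of some term, unless $n=1$ and they form a cell, in which case $\chi\in H_0$ is equal on both. By \eqref{eq:opt}, positivity therefore propagates to all of $[0,2]$. The final cell contains no cut, so $\chi$ is constant on it. Write this constant as $e^{-\Delta}$, with $\Delta>0$.

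Put $\theta_j=P_j\chi$. The function $1/\chi$ is fixed by $\Pi$, and its inner product with \eqref{eq:opt} gives
\begin{align*}
\sum_jL_j\int_0^2\Big(\frac{\theta_j}{\chi}-1\Big)=2m.
\end{align*}
On any block of $j$ other than the first, $\theta_j$ is the mean of $\chi$, and so
\begin{align*}
\int\Big(\frac{\theta_j}{\chi}-1\Big)=\int\Big(\frac{\theta_j}{\chi}+\frac{\chi}{\theta_j}-2\Big)\ge\int(\log\chi-\log\theta_j)^2.
\end{align*}
On the first block $\theta_j=1\ge\chi$, and the same lower bound follows from $e^s-1\ge s^2$ for $s\ge0$.

Now let $\phi=1+(\log\chi)/\Delta$. This function vanishes on the final cell and lies in $H_0$ in case (i). Since $1+(\log\theta_j)/\Delta\in A_j$, the distances $r_j=\dist(\phi,A_j)$ satisfy
\begin{align*}
\sum_jL_jr_j^2\le2m/\Delta^2.
\end{align*}
Put $\tilde N_j=1/(Cr_j)$, with $C=8\sqrt3$ in (i), and with $C=16\sqrt6$ and $j\ne j_0$ in (ii). Lemma~\ref{lem:key} gives the price constraint, and the last inequality gives $\Delta\le\sqrt2\,C\,(m/S(\tilde N))^{1/2}$. The constant $\sqrt2\,C$ is less than $20$ in (i) and less than $56$ in (ii).

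Finally, $U^\top\hat y$ vanishes on the final cell, whose length is at least $1$. Hence $\|\hat y-y_\star\|\ge e^{-\Delta}$, while $\|y_\star\|\le\sqrt2$. This proves (i) and (ii). Part (iii) follows as in Theorem~\ref{thm:lower}, because $S$ is convex.
\end{IEEEproof}

\begin{remark}\normalfont
If $1\le\frac{1}{14}\sqrt{m/S(N)}\le\min_jN_j$, Theorems~\ref{thm:upper3} and~\ref{thm:lower3} show that the optimal error in Case 3 is $\exp(-\Theta(\sqrt{m/S(N)}))$. We do not claim matching exponents outside this range.
\end{remark}

\begin{remark}\normalfont\label{rmk:grad}
If the method uses only calls with $\alpha=0$, the constraint $\mathrm{1}_D$ can be removed from parts (i) and (iii) of both theorems. Replace $f_j$ by its composition with the projection onto $D$. A call to the new term is answered by one call to the old term, $y_\star$ remains a minimizer, and projecting $\hat y$ onto $D$ does not increase the error. In particular, $E(N)$ is also the optimal error, up to constants, for unconstrained smooth sums accessed by gradients.
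\end{remark}

\section{Optimizing the Bound and the Call Frequencies}

We now take $\omega_j(r)=L_jr^\nu$ with a common exponent $\nu\in[0,1]$, where $\nu=0$ means the constant modulus. Define
\begin{align*}
\Lambda=\sum_{j=1}^n\big(c_j^{1+\nu}L_j\big)^{1/(2+\nu)}.
\end{align*}
H\"older's inequality gives
\begin{align}\label{eq:alloc}
\min\Big\{\sum_j\frac{L_j}{N_j^{1+\nu}}:\ \sum_jc_jN_j\le T\Big\}=\frac{\Lambda^{2+\nu}}{T^{1+\nu}},
\end{align}
where the minimum is over real $N_j>0$. It is attained at
\begin{align}\label{eq:freq}
N_j=\frac{T}{\Lambda}\Big(\frac{L_j}{c_j}\Big)^{1/(2+\nu)}.
\end{align}
Let $T_\star(\eps)$ be the least total price with which deterministic methods can guarantee error at most $\eps$, in every dimension and for every admissible $g$.

\begin{theorem}\label{thm:cost}
Let $\omega_j(r)=L_jr^\nu$.
\begin{enumerate}
\item[(a)] In Cases 1 and 2, for every $\eps>0$,
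\begin{align*}
T_\star(\eps)\asymp\sum_jc_j+R\,\big(\Lambda^{2+\nu}/\eps\big)^{1/(1+\nu)}.
\end{align*}
\item[(b)] In Case 3, if $\eps\le1/2$ and $\Lambda^{3/2}\ge\sqrt m\sum_jc_j$, then
\begin{align*}
T_\star(\eps)\asymp\frac{\Lambda^{3/2}}{\sqrt m}\log\frac1\eps.
\end{align*}
\item[(c)] Suppose that $n\ge2$, that all prices equal $1$, and that $g$ is fixed to be $0$, or $\frac m2\|\cdot\|^2$ in Case 3. Then (a) and (b) hold with the largest $L_j$ omitted from $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The lower bounds follow by inserting \eqref{eq:alloc} into parts (i) and (ii) of Theorems~\ref{thm:lower} and~\ref{thm:lower3}. For (a) we also use that every term is called. For (b) we use $\log(1/(\sqrt2\eps))\ge\frac12\log(1/\eps)$. For (c), deleting any one index leaves $\Lambda$ at least as large as deleting the largest $L_j$.

For the upper bound in (a), choose $T$ in \eqref{eq:freq} so that $11E(N)=\eps$, round each $N_j$ up, and apply Theorem~\ref{thm:upper}. Rounding adds at most $\sum_jc_j$ to the price. For (b), choose $T=\sqrt{44/m}\,\Lambda^{3/2}$ and round up, so that $S(N)\le m/44$. Each run then halves the distance to $y_\star$, and $\lceil\log_2(1/\eps)\rceil$ runs suffice. For (c), absorb the term with the largest $L_j$ into $g$. Each proximal step of the new $g$ is one call to that term, which at most doubles the number of calls.
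\end{IEEEproof}

With unit prices, part (a) reads
\begin{align*}
T_\star(\eps)&\asymp n+\Big(\sum_j\sqrt{L_j}\Big)^2\frac{R}{\eps}&&(\nu=0),\\
T_\star(\eps)&\asymp n+\Big(\sum_jL_j^{1/3}\Big)^{3/2}\frac{R}{\sqrt\eps}&&(\nu=1).
\end{align*}
For equal constants these have the same order as the deterministic bounds of \cite{woodworth}.

\section{Examples}\label{sec:examples}

Both examples are calculations from the theorems above, in Case 2.

\emph{Decaying constants.} Let $n\ge2$ and $L_j=j^{-3}$, with unit prices. The optimal number of calls is of order $n+(\log n)^{3/2}R/\sqrt\eps$, and it is attained by calling $f_j$ with frequency proportional to $1/j$. A method that gives all terms the same budget needs on the order of $nR/\sqrt\eps$ calls or more, by Theorem~\ref{thm:lower}(iii). The bound for equal constants, applied to the $k$ largest terms, has order $k^{3/2}\sqrt{L_k}\,R/\sqrt\eps=R/\sqrt\eps$ for every $k$. It therefore misses the factor $(\log n)^{3/2}$.

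\emph{Sliding with many terms.} Suppose that a deterministic method guarantees error $\eps$ with at most $\kappa R\sqrt{L_j/\eps}$ calls to each $f_j$. Then $E(N)\ge n\eps/(2\kappa^2)$, and Theorem~\ref{thm:lower}(iii) forces $\kappa\ge\sqrt n/49$. Conversely, Theorem~\ref{thm:upper} achieves $\kappa=\sqrt{6n}$, up to rounding. By Remark~\ref{rmk:grad}, the same conclusions hold for unconstrained problems with gradient calls.

This loss is present even for widely separated constants. For $L_j=4^j$ and $N_j=2^jK$, the optimal error is of order $nR^2/K^2$. The bound for equal constants, applied to any subset of these terms, gives only $O(R^2/K^2)$.

\section{Conclusion}

For deterministic methods in high dimension, the optimal objective error for a sum is, up to absolute constants, the sum of the optimal errors for the problems $g+f_j$. This settles the choice of call frequencies up to constants and shows that choosing the order from the data gains at most a constant factor.

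Our constants are not sharp. The lower bounds do not apply to randomized methods, which can be faster \cite{woodworth,wang}. The upper bound for non-smooth terms needs proximal calls, and the linear rates match only in the ill-conditioned range stated above. Natural next questions are the exact constant that adaptivity can gain and the corresponding law for sums of monotone operators.

\end{document}
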